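# On the Convergence of AMSGrad: A Sharp Threshold Between Dimension and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

AMSGrad repairs the non-convergence of Adam by keeping a long-term memory of past gradients, so that no learning rate ever increases. Its convex guarantee assumes bounded gradients and a projection onto a bounded set, and the algorithm is normally used with neither. We determine exactly how many moments it then needs. Consider dimension $d$, step size $\alpha t^{-a}$ with $0<a<1$, and stochastic gradients with bounded $p$-th moment, $p\ge2$. The loss of the last iterate converges to the optimum on every convex problem if and only if
$$(1-a)p\ \ge\ \max\{1,d-1\}.$$
For the standard step size $\alpha/\sqrt t$, this reads $p\ge 2(d-1)$. Below the threshold, a single smooth convex objective with additive, symmetric, i.i.d. noise defeats AMSGrad almost surely, from every initial point and for all values of the other hyperparameters. We also show that making the damping constant relative removes the dependence on dimension.

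## 1 Introduction

Large models are usually trained by variants of stochastic gradient descent (SGD) that give each coordinate its own learning rate. AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) computes these rates from all past squared gradients, and Adam (Kingma & Ba, 2015) from an exponential moving average. Reddi et al. (2018) showed that Adam can fail on a one-dimensional convex problem because it forgets rare large gradients; see Zhang et al. (2022) and Heilman & Mohanty (2026) for later developments. Their remedy, AMSGrad, uses the running maximum of Adam's second-moment estimate. The underlying principle is that long-term memory makes learning rates non-increasing and thereby secures convergence.

The convex guarantees behind this principle assume bounded gradients and a bounded feasible set (Reddi et al., 2018; Alacaoglu et al., 2020). Unconstrained analyses such as Chen et al. (2019) bound the gradient norm, which does not control the loss when level sets are unbounded. For AdaGrad, unconstrained convex guarantees are known for a scalar learning rate or for exact gradients of a smooth function (Traoré & Pauwels, 2021; Liu et al., 2023; Attia & Koren, 2023). The recent coordinate-wise stochastic analysis of Ou & Wang (2026) still bounds the iterates. Work on rare large gradients has studied stationarity (Liu, 2026) and finite-horizon slowdowns (Kim, 2026). These results leave open whether AMSGrad, as it is run, minimizes a convex loss.

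We answer this question for every dimension, every power schedule with exponent in $(0,1)$, and every moment order $p\ge2$. Our contributions are the following.

- We show that no fixed number of moments makes AMSGrad converge in all dimensions. The failure is caused by its long-term memory. Rare large gradients slow the coordinates down one after another, and the excess loss is passed between them forever.
- We prove a matching convergence theorem, including the case of equality. It concerns the last iterate and needs no smoothness, bounded gradients, bounded iterates or minimizer. The controlling quantity is the determinant of the preconditioner with its smallest eigenvalue removed.
- We give a variant with the same time and space requirements that converges in every dimension under finite variance and step size $\alpha/\sqrt t$.

## 2 Preliminaries

**Notation.** Products, quotients, square roots and maxima of vectors are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_b^2=\sum_i b_ix_i^2$, and $\mathbf e_i$ for the $i$-th basis vector.

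**Optimization setup.** We minimize a convex function $f:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_t=g(x_t,\zeta_t)$, where the samples $\zeta_t$ are i.i.d. For $p\ge 2$, we call this a *$p$-problem* if, for some $G$ and all $x$,
$$\mathbb E\,g(x,\zeta)\in\partial f(x),\qquad \mathbb E\|g(x,\zeta)\|^p\le G^p .$$
In particular, $f$ is $G$-Lipschitz. An algorithm *converges* on the problem if $f(x_t)\to\inf f$ almost surely.

**AMSGrad.** Starting from $x_1\in\mathbb R^d$ and $m_0=v_0=\hat v_0=0$, the algorithm computes
$$
\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat v_t&=\max(\hat v_{t-1},v_t), & b_t&=\sqrt{\hat v_t}+\epsilon,\\
x_{t+1}&=x_t-\alpha_t m_t/b_t ,
\end{aligned}
$$
with $0/0=0$. For $\epsilon=0$, this is Algorithm 2 of Reddi et al. (2018) on $\mathbb R^d$. As there, debiasing is omitted.

Throughout, $\alpha_t=\alpha t^{-a}$ with $0<a<1$. We call the other parameters *admissible* if $\alpha>0$, $\epsilon\ge0$, $\beta_2\in[0,1)$, and $(\beta_{1t})$ is a non-increasing sequence in $[0,1)$. Constant momentum is included. The vector of learning rates is $\eta_t=\alpha_t/b_t$, and we put $S_t=\sum_{s<t}\alpha_s\asymp t^{1-a}$.

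## 3 The Non-Convergence of AMSGrad

We first describe the mechanism informally, measuring time by $S$. By time $S$, a coordinate with denominator $b$ can be led a distance of nearly $\sqrt{S/b}$ by a very small decrease in the loss. Suppose the remaining loss can be removed by moving that coordinate back, but a large gradient now multiplies $b$ by $\Lambda$. AMSGrad never forgets this gradient, so the return takes until about time $\Lambda S$. Meanwhile a second coordinate is led out and takes over the loss, and then it is slowed down too.

If $n$ coordinates take turns, one round multiplies $S$ by $\Lambda^n$ and each denominator by $\Lambda$. The process can therefore continue forever if the denominators grow faster than $S^{1/n}\asymp t^{(1-a)/n}$. A finite $p$-th moment permits growth of almost $t^{1/p}$. One further coordinate is used to switch off the parts of the objective that belong to earlier rounds, so $n=d-1$.

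**Theorem 1.** *Suppose $(1-a)p<\max\{1,d-1\}$. There are a convex Lipschitz function $F:\mathbb R^d\to(0,\infty)$, with Lipschitz gradient and $\inf F=0$, and a symmetric random vector $\xi$ with $\mathbb E\|\xi\|^p<\infty$, such that the following holds. Let $g_t=\nabla F(x_t)+\xi_t$, where the $\xi_t$ are independent copies of $\xi$. For all admissible parameters and every $x_1$, AMSGrad satisfies*
$$\inf_t F(x_t)>0\quad\text{almost surely}.$$
*If $(1-a)p\ge1$, then in addition $\nabla F(x_t)\to0$ and $\sum_t\eta_{t,i}=\infty$ for every $i$, almost surely.*

All proofs are in the appendix. Up to a constant factor, $F$ is the smoothed hinge risk of a linear classifier on separable data with bounded features.

SGD with the same step sizes does not have this defect. Its standard bound
$$\sum_{t\le T}\alpha_t\,\mathbb E[F(x_t)-F(u)]\le\tfrac12\|x_1-u\|^2+\tfrac12G^2\sum_{t\le T}\alpha_t^2$$
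gives $\inf_tF(x_t)=0$ almost surely. The last sentence of Theorem 1 shows that the failure of AMSGrad cannot be detected from gradient norms or from the summability of individual learning rates. It also persists when the minimum is attained.

**Corollary 1.** *Suppose $(1-a)p<\max\{1,d-1\}$. Fix admissible parameters, $x_1$ and $\vartheta>0$. There are a smooth $p$-problem whose objective $f$ has a minimizer, and a $\delta>0$, such that with probability at least $1-\vartheta$, $f(x_t)\ge\min f+\delta$ for all $t$.*

## 4 A Matching Condition for Convergence

Non-increasing learning rates still allow the shape of the metric $\|\cdot\|_{b_t}$ to change, and these changes can undo earlier progress. Dividing the metric by $\prod_i b_{t,i}$ compensates for them. This device is in the spirit of variable-metric quasi-Fejér analysis (Combettes & Vũ, 2013; Traoré & Pauwels, 2021), and it charges for all $d$ coordinates.

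The sharp result charges for one fewer. An iterate far out in a level set of a convex function lies close to a direction of recession, so its largest coordinate cannot be the only one responsible for the excess loss.

**Theorem 2.** *Run AMSGrad with admissible parameters on a $2$-problem. Let $\Pi_t$ be the product of the $\max\{1,d-1\}$ largest entries of $1+\sqrt{\hat v_t}$. Almost surely, $f(x_t)$ has a limit in $[-\infty,\infty)$, and*
$$\sum_t\frac{\alpha_t}{\Pi_t}=\infty\quad\Longrightarrow\quad f(x_t)\to\inf f .$$

Together with Theorem 1, this gives our main result.

**Corollary 2.** *Fix $d\ge1$, $p\ge2$, $a\in(0,1)$, admissible parameters and $x_1$. AMSGrad converges on every $p$-problem in $\mathbb R^d$ if and only if $(1-a)p\ge\max\{1,d-1\}$.*

With step size $\alpha/\sqrt t$, finite variance therefore suffices exactly when $d\le2$. If $d\ge p+1$, no exponent $a$ works. Neither momentum, $\beta_2$ nor $\epsilon$ affects the threshold. On the other hand, if all moments are bounded, AMSGrad converges in every dimension without projection.

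### 4.1 Extension: Relative Damping

The mechanism of Section 3 needs unbounded ratios between the denominators. A constant $\epsilon$ does not prevent this, but the choice
$$b_t=\sqrt{\hat v_t}+\epsilon\,\big\|\sqrt{\hat v_t}\big\|_\infty,\qquad\epsilon>0,\tag{1}$$
does. Damping relative to the largest eigenvalue is a familiar numerical safeguard, used for example in implementations of Shampoo (Anil et al., 2020). Here it changes the class of problems that are solved.

**Theorem 3.** *Fix $d\ge1$, $p\ge2$, $a\in(0,1)$, admissible parameters with $\epsilon>0$, and $x_1$. AMSGrad with denominator (1) converges on every $p$-problem in $\mathbb R^d$ if and only if $(1-a)p\ge1$.*

## 5 Discussion

Adam can fail because it forgets rare large gradients, and AMSGrad can fail because it remembers them separately in each coordinate. Without projection, monotonicity of each learning rate is not enough for convergence. The joint growth of the denominators matters, and it is what ties the dimension to the number of moments.

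Our statements are asymptotic and worst-case. The counterexample has unbounded level sets and unfolds over doubly exponential time scales, so we make no claim that it appears in typical training runs. We have not determined rates above the threshold or treated $p<2$.

## References

- A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.
- A. Alacaoglu, Y. Malitsky, V. Cevher. Convergence of adaptive algorithms for constrained weakly convex optimization. NeurIPS, 2021.
- R. Anil, V. Gupta, T. Koren, K. Regan, Y. Singer. Scalable second order optimization for deep learning. arXiv:2002.09018, 2020.
- A. Attia, T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. ICML, 2023.
- X. Chen, S. Liu, R. Sun, M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR, 2019.
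- P. L. Combettes, B. C. Vũ. Variable metric quasi-Fejér monotonicity. Nonlinear Analysis, 2013.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optimization, 2019.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
- J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.
- D. P. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
- Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026.
- Z. Liu, T. D. Nguyen, A. Ene, H. L. Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb R^d$. ICLR, 2023.
- H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
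- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- W. Ou, X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
- S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018; arXiv:1904.09237.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.
- C. Traoré, E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. Operations Research Letters, 2021.
- M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
- Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.

# Appendix

**Conventions.** Positive constants $c,C$ may depend on the problem and the parameters. The finite constant $K$ may also depend on the sample path. Null sets are discarded without comment. We write $\mathbb E_t$ for expectation given the first $t-1$ samples, and $\bar g_t=\mathbb E_tg_t$. The lemmas in Appendix E use only the facts collected here, and they hold both for AMSGrad and for the variant (1).

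**Bounds on the denominators.** We may assume that $b_{t,i}\ge b_{0,i}:=\underline b$ for a deterministic $\underline b>0$. To see this, replace $b_t$ by $\max(b_t,\underline b)$. Since $b_{t,i}=0$ implies $m_{t,i}=0$, the iterates are unchanged on the event that all nonzero $b_{t,i}$ are at least $\underline b$. As $b_t$ is non-decreasing, these events exhaust the sample space when $\underline b\downarrow0$.

Since $\hat v_t\ge(1-\beta_2)g_s^2$ for $s\le t$,
$$|g_{t,i}|,\ |m_{t,i}|\le Cb_{t,i},\qquad\text{so}\qquad \|\eta_tg_t\|,\ \|x_{t+1}-x_t\|\le C\alpha_t.\tag{2}$$
Also $\|b_t\|_\infty\le C(1+\max_{s\le t}\|g_s\|)$. By Borel–Cantelli, $\|g_t\|\le t^{2/3}$ eventually, so $\|b_t\|_\infty\le t$ eventually. Define
$$D_t=\prod_ib_{t,i},\qquad \rho_t=\max_i\Big(1-\frac{b_{t-1,i}}{b_{t,i}}\Big)\le\min\Big\{1,\log\frac{D_t}{D_{t-1}}\Big\}.$$

**Momentum.** We use the standard shifted sequence (see Chen et al., 2019). Let $\mu_t=\beta_{1t}/(1-\beta_{1t})$, $\tilde x_1=x_1$ and $\tilde x_{t+1}=x_{t+1}-\mu_t\eta_tm_t$. From $(1+\mu_t)m_t=\mu_tm_{t-1}+g_t$ we get
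$$\tilde x_{t+1}=\tilde x_t-\eta_tg_t+r_t,\qquad r_t=(\mu_{t-1}\eta_{t-1}-\mu_t\eta_t)m_{t-1},\quad r_1=0.$$
By (2), $\|r_t\|\le C(\mu_{t-1}\alpha_{t-1}-\mu_t\alpha_t+\alpha_t\rho_t)$. Hence
$$\|x_t-\tilde x_t\|\le C\alpha_t,\qquad\sum_{t=s}^{T-1}\|r_t\|\le C\alpha_s\Big(1+\sum_{t=s}^{T-1}\rho_t\Big).\tag{3}$$

**Epochs.** Call $(s,T)$ *regular* if $2\le s<T\le2s$ and $D_{T-2}\le2D_{s-1}$. In that case $\sum_{t=s}^{T-1}\rho_t\le1+\log2$.

Let $s_1=2$, and let $s_{k+1}$ be the largest $T$ for which $(s_k,T)$ is regular. Each $s_k-1$ is a stopping time. The quantity $s_kD_{s_k-1}$ at least doubles with each $k$ and is eventually at most $s_k^{d+1}$. Thus $s_k$ is bounded below by a geometrically growing sequence. Put
$$X_k=x_{s_k},\qquad B_k=b_{s_k-1},\qquad A_k=S_{s_{k+1}}-S_{s_k}\le2S_{s_k}.$$

## A Proof of Theorem 1

Let $H$ vanish on $(-\infty,0]$ and have derivative $\min\{1,8s\}$ for $s\ge0$. Define
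$$h(y)=\sum_{j\ge1}j^{-2}H(1-2^{-j}y).$$
This function is convex, positive and Lipschitz, has Lipschitz derivative, and tends to $0$ as $y\to\infty$. Keeping the term with $2^j\in[2(2+|y|),4(2+|y|))$ gives
$$-h'(y)\ge\frac{c}{(2+|y|)\log^2(2+|y|)}.\tag{4}$$

### The case $(1-a)p<1$

Choose $p'>p$ and $\chi$ with $1-a<\chi<1/p'$. Let $F(x)=h(x_d)$, and let $\xi$ be a symmetric multiple of $\mathbf e_d$ with $\Pr(\|\xi\|>u)=u^{-p'}$ for $u\ge1$.

The probabilities $\Pr(\max_{s\le t}\|\xi_s\|\le t^\chi)\le\exp(-t^{1-\chi p'})$ are summable, so $b_{t,d}\ge ct^\chi$ eventually. Since $\mathbb E|m_{t,d}|\le C$ and $a+\chi>1$, the series $\sum_t\alpha_t|m_{t,d}|t^{-\chi}$ is finite. Hence $x_{t,d}$ converges to a finite limit, and $\inf_tF(x_t)>0$.

### The case $1\le(1-a)p<d-1$

**Construction.** Put $n=d-1\ge2$ and write $x=(z_1,\dots,z_n,y)$. Let $[k]\in\{1,\dots,n\}$ be the residue of $k$ modulo $n$. In this section $k$ indexes stages of the construction, not epochs.

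Choose $\theta$ with $1/n<\theta<1/((1-a)p)$, so that $\theta<1$. For $\gamma\ge1$ let $\kappa=1-\theta\gamma^{-n}\in(0,1)$. The function $\theta+\kappa-\gamma$ vanishes at $\gamma=1$ and has derivative $\theta n-1>0$ there. Fix $\gamma\in(1,2)$ at which it is positive, and fix
$$0<\nu<\min\Big\{\frac{\theta+\kappa-\gamma}{2},\ \frac{\kappa(\gamma-1)}8,\ 1-\kappa\Big\}.\tag{5}$$
Define the scales
$$N_k=e^{\gamma^k},\quad t_k=N_k^{1/(1-a)},\quad M_k=N_k^\theta,\quad R_k=N_k^{(\kappa-\nu)/2},\quad Y_k=N_k^{(\gamma+\nu)/2}.$$
Note that $N_{k+1}=N_k^\gamma$ and $M_{k-n}=N_k^{1-\kappa}$.

The noise takes the values $\pm M_k\mathbf e_{[k]}$, $k\ge1$, with probabilities proportional to $1/t_k$. Its $p$-th moment is finite because $\theta p<1/(1-a)$.

The objective is a chain, reminiscent of those in oracle lower bounds (Nesterov, 2004), except that it reuses $n$ coordinates cyclically:
$$w_k(x)=\frac{z_{[k]}}{R_k}+2^{1-k},\qquad \ell_k(x)=w_k(x)-w_{k+1}(x)-\frac y{Y_k},$$
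$$F(x)=h(y)+\sum_{k\ge1}c_k2^{-k}H\big(2^k\ell_k(x)\big),\qquad c_k=1+2^{-k}.$$
We have $\ell_k(0)=2^{-k}$, and $\|\nabla\ell_k\|$ decays doubly exponentially. So $F$ is finite, convex, positive and Lipschitz, with Lipschitz gradient. Taking $z=0$ and $y\to\infty$ shows that $\inf F=0$.

Call a quantity *negligible*, written $\mathrm{negl}$, if it is $O(N_k^{-c})$ for some $c>0$, uniformly over the times considered. Negligible quantities are $o(2^{-k})$. All statements below are for sufficiently large $k$ on a fixed sample path.

**Step 1: sizes of the denominators and iterates.** Let $T_k$ be the first time that $\xi_t=\pm M_k\mathbf e_{[k]}$. It is geometric with mean proportional to $t_k$, so Borel–Cantelli gives $t_k/k^2\le T_k\le kt_k$. With $U_k=\lceil\sqrt{t_{k-1}t_k}\rceil$, we have $T_{k-1}<U_k<T_k$ and
$$S_{T_k}=N_k^{1+o(1)},\qquad S_{U_k}=N_k^{(1+1/\gamma)/2+o(1)}.$$
Since $\nabla F$ is bounded,
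$$b_{t,d}\asymp1,\qquad b_{t,[k]}\asymp M_k\quad\text{for }T_k\le t<T_{k+n}.\tag{6}$$

For $i\le n$, every large $s$ lies in some $(T_{k-n},T_k]$ with $[k]=i$. There $b_{s-1,i}\ge cN_k^{1-\kappa}\ge S_s^{1-\kappa-o(1)}$. This gives the first bound below, and splitting at $s=T_j$ gives the second:
$$\max_{2\le s\le t}\frac{S_s}{b_{s-1,i}}\le S_t^{\kappa+o(1)},\qquad\max_{2\le s\le t}\frac{S_s}{b_{s-1,[j]}}\le N_j^{\kappa+o(1)}+\frac{KS_t}{M_j}.\tag{7}$$

Lemma 2(c) applies because $F\ge0$. It gives $|y_t|\le K\sqrt{S_t}\log t$. The last coordinate has no noise and $\partial_yF\le h'<0$, so $y_{t+1}-y_t\ge c\alpha_t|h'(y_t)|$. By (4), $y_t-y_1\ge\sqrt{S_t}/(K\log^3t)$. Using Lemma 2(c) for the other coordinates as well, we obtain
$$y_t=S_t^{1/2+o(1)},\qquad |z_{t,i}|\le S_t^{\kappa/2+o(1)}.\tag{8}$$
By (5), $\kappa(1+1/\gamma)/2<\kappa-\nu$. Consequently
$$
\begin{aligned}
w_k(x_t)&=2^{1-k}+\mathrm{negl}&&(t\le U_k),\\
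|w_k(x_t)|&\le N_k^{\nu/2+o(1)}&&(t\le T_k),\\
y_t/Y_k&=\mathrm{negl}&&(t\le T_{k+1}).
\end{aligned}\tag{9}
$$

**Step 2: old terms are inactive.** We claim that
$$\ell_j(x_t)<0\qquad\text{for }j\le k-2\text{ and }U_k\le t\le T_{k+1}.\tag{10}$$
For a sufficiently large constant $J$ and all $j\le k-J$, we have $Y_j\le S_t^{(1-\kappa)/4}$. Then $y_t/Y_j\ge S_t^{(1+\kappa)/4-o(1)}$. This dominates the other terms of $\ell_j$, which are at most $S_t^{\kappa/2+o(1)}$ by (8).

For $k-J<j\le k-2$, both $\log t$ and $S_t^{o(1)}$ are $N_j^{o(1)}$. Also $S_t\ge N_j^{\gamma+4\nu}$, because $\gamma(1+\gamma)/2>\gamma+4\nu$. Thus
$$y_t/Y_j=\sqrt{S_t}\,N_j^{-(\gamma+\nu)/2+o(1)}\ge N_j^{3\nu/2+o(1)}.$$
For $l\in\{j,j+1\}$, Lemma 2(c) and (7) give
$$|z_{t,[l]}|/R_l\le N_l^{\nu/2+o(1)}+\sqrt{S_t}\,N_l^{-(\theta+\kappa-\nu)/2+o(1)}.$$
Both terms are $o(y_t/Y_j)$, since $\gamma<2$ and $\theta+\kappa-\nu>\gamma+\nu$. This proves (10).

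**Step 3: noise and momentum are negligible.** Let $\mathcal E_t=x_t-x_1+\sum_{s<t}\eta_s\nabla F(x_s)$. By (3), it differs from $-\sum_{s<t}\eta_s\xi_s$ by at most $K\log t$.

The series $\sum_{s\ge2}\alpha_s\xi_s/\sqrt{S_s}$ converges, because its terms are independent and centered with summable variances. The logarithm of $\sqrt{S_s}/b_{s,i}$ has total variation at most $K\log t$ on $2\le s\le t$. Summation by parts therefore yields
$$|\mathcal E_{t,i}|\le K\log t\,\max_{2\le s\le t}\sqrt{S_s}/b_{s,i}.$$

Take $i=[k]$ and $t\le T_{k+1}$. For $s\le U_k$, the first bound in (7) shows that $\sqrt{S_s}/(b_{s,i}R_k)$ is negligible. For $U_k<s\le T_{k+1}$, we have $b_{s,i}\ge cN_k^{1-\kappa}$, and $S_s/b_{s,i}\le N_k^{\kappa+o(1)}$ by (7) and $\gamma-\theta<\kappa$. Hence
$$\sqrt{S_s}/(b_{s,i}R_k)\le N_k^{(\nu-1+\kappa)/2+o(1)},$$
which is negligible by (5). So $\mathcal E_{t,[k]}/R_k$ is negligible for $t\le T_{k+1}$.

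**Step 4: the motion of $w_k$.** Write $\phi_{j,t}=H'(2^j\ell_j(x_t))\in[0,1]$ and $\omega_t=\eta_{t,[k]}/R_k^2$. By (5) and (6),
$$\sum_{U_k\le t<T_k}\omega_t=N_k^{\nu+o(1)},\qquad\sum_{T_k\le t<T_{k+1}}\omega_t=N_k^{\gamma-\theta-\kappa+\nu+o(1)}=\mathrm{negl}.\tag{11}$$
Only terms with $[j]=[k]$ contribute positively to $\partial_{[k]}F$. Those with $j<k$ have $j\le k-2$ and vanish by (10). Hence, for $U_k\le t\le T_{k+1}$,
$$-R_k\,\partial_{[k]}F(x_t)\ge c_{k-1}\phi_{k-1,t}-c_k\phi_{k,t}-CR_k/R_{k+1}.$$
By (5), $\nu<(\gamma-1)(\kappa-\nu)/2$, so $N_k^{\nu+o(1)}R_k/R_{k+1}$ is negligible. With Step 3, we get, for $U_k\le t'\le t''\le T_{k+1}$,
$$w_k(x_{t''})-w_k(x_{t'})\ge\sum_{t=t'}^{t''-1}\omega_t\big(c_{k-1}\phi_{k-1,t}-c_k\phi_{k,t}\big)-\mathrm{negl}.\tag{12}$$
By (2), a single step changes $w_k$ by a negligible amount.

**Step 5: the loss is passed on.** Let $W_k=w_k(x_{T_k})$. We prove three estimates.

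*(i) $w_k(x_t)\ge W_k-\mathrm{negl}$ for $T_k\le t\le T_{k+1}$.* This follows from (11) and (12).

*(ii) $W_k\ge3\cdot2^{-k-2}$.* By (9), $w_{k+1}=2^{-k}+\mathrm{negl}$ throughout $[U_k,T_k]$, and $w_k>w_{k+1}$ at time $U_k$. Consider the last time in this interval at which $w_k>w_{k+1}$. At later times in the interval, $\ell_k<0$ because $y_t>0$, so $\phi_{k,t}=0$. The single-step bound and (12) give $W_k\ge2^{-k}-\mathrm{negl}$.

*(iii) $W_k\ge W_{k-1}-2^{-k-1}$.* Call $t\in[U_k,T_k]$ *low* if $w_k(x_t)\le W_{k-1}-3\cdot2^{-k-3}$. At a low time, (i) for $k-1$ and (9) give $\ell_{k-1}(x_t)\ge2^{-k-2}$. Thus $\phi_{k-1,t}=1$, and the bracket in (12) is at least $c_{k-1}-c_k=2^{-k}$.

If all times were low, (11) and (12) would make $w_k$ increase by at least $N_k^{\nu+o(1)}$, contradicting (9). So there is a last time that is not low, and after it the summands in (12) are nonnegative up to time $T_k$. Hence $W_k\ge W_{k-1}-3\cdot2^{-k-3}-\mathrm{negl}$, which proves (iii).

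Fix a large $k_0$. By (ii) and (iii), $W_k\ge2^{-k_0-2}$ for all $k\ge k_0$. By (9), $\ell_k(x_{T_k})=W_k-o(1)$. Since $H(s)\ge s-1/16$, it follows that
$$F(x_{T_k})\ge2^{-k_0-2}-o(1).$$
The sequence $F(x_t)$ converges by Lemma 2, so its limit is positive. As $F>0$, we conclude that $\inf_tF(x_t)>0$.

Finally, (10) and $y_t\to\infty$ give $\nabla F(x_t)\to0$, while (6) and (11) give $\sum_t\eta_{t,i}=\infty$ for every $i$. ∎

## B Proof of Corollary 1

Take $F$ and $\xi$ from Theorem 1. Choose $\delta>0$ so that $\inf_tF(x_t)\ge3\delta$ with probability at least $1-\vartheta$. Let $\psi$ vanish on $(-\infty,\delta]$ and have derivative $\min\{1,s/\delta-1\}$ for $s\ge\delta$.

Then $f=\psi\circ F$ is convex and Lipschitz, has Lipschitz gradient, and attains its minimum $0$. On $\{F\ge3\delta\}$ we have $\nabla f=\nabla F$ and $f\ge\delta$. With the same noise, the runs on $f$ and $F$ therefore coincide on the chosen event. ∎

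## C Proof of Theorem 2 and Corollary 2

By Lemma 2, $L=\lim f(x_t)$ exists. Fix a sample path with $L>\inf f$. We show that $\sum_t\alpha_t/\Pi_t<\infty$.

Translate the origin so that $f(0)<L$, and put $c_0=(L-f(0))/2$. For large $k$, $f(0)+c_0\le f(X_k)\le L+1$. Let $(\delta_k)$ be the summable sequence of Lemma 2.

Suppose that $f(X_k-w)\le f(0)$. Apply Lemma 2(a) with $u=X_k-\lambda w$, where $\lambda=2\delta_k/c_0\le1$. Convexity gives $\lambda c_0\le2\lambda^2\|w\|_{B_k}^2/A_k+\delta_k$. Therefore
$$f(X_k-w)\le f(0)\quad\Longrightarrow\quad A_k\le K\delta_k\|w\|_{B_k}^2.\tag{13}$$
Since $\Pi_t$ is non-decreasing, it suffices to prove
$$A_k\le K\delta_k\,\Pi_{s_k-1}\quad\text{for all large }k.\tag{14}$$

Let $R$ be the radius given by Lemma 3 for the level $L+1$. If $\|X_k\|<R$, then (13) with $w=X_k$ gives (14). If $d=1$, this always applies, since otherwise Lemma 3 would allow $w=0$ in (13). Assume from now on that $d\ge2$.

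**The potential.** Define
$$P_{k,i}=X_{k,i}^2+\frac{S_{s_k}}{B_{k,i}},\qquad\Phi_k=\frac{1}{S_{s_k}^{d-2}}\,\min_j\prod_{i\ne j}P_{k,i}.$$
Drop the index $k$, write $S=S_{s_k}$, and use primes for epoch $k+1$. By Lemma 2(b) and $S\le B_iP_i$,
$$|X_i'-X_i|\le C\sqrt{A\delta/B_i}+C\delta\sqrt{P_i}.\tag{15}$$
Young's inequality gives
$$\Big(|X_i|+C\sqrt{A\delta/B_i}\Big)^2+\frac{S+A}{B_i}\le\Big(1+\frac AS\Big)(1+C^2\delta)P_i.$$
Using $B'\ge B$ and the triangle inequality in $\mathbb R^2$, we obtain for every $i$
$$P_i'\le(1+A/S)(1+K\delta)P_i.\tag{16}$$
If $A\le K\delta B_iP_i$, then (15) gives $|X_i'-X_i|\le K\delta\sqrt{P_i}$, and the factor $1+A/S$ can be dropped:
$$A\le K\delta B_iP_i\quad\Longrightarrow\quad P_i'\le(1+K\delta)P_i.\tag{17}$$

**The potential is bounded.** Let $j$ maximize $P_j$, so that $j$ attains the minimum in $\Phi$. There are three cases.

1. Suppose $B_jX_j^2\le S$. Then $w=X$ satisfies $\|w\|_B^2\le2\sum_{i\ne j}B_iP_i$.
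2. Suppose $B_jX_j^2>S$ and $\|X\|\ge R$. Then $X_j^2\ge P_j/2\ge\|X\|_\infty^2/2$. Lemma 3 provides $w$ with $f(X-w)\le f(0)$ and $\|w\|_B^2\le\sum_{i\ne j}B_iP_i$.
3. Suppose $B_jX_j^2>S$ and $\|X\|<R$. Then every $P_i\le P_j\le2R^2$, so $\Phi'\le K$ by (16).

In the first two cases, (13) gives an index $i\ne j$ with $A\le K\delta B_iP_i$. Apply (17) to this index and (16) to the $d-2$ indices other than $i$ and $j$. Since $S'=(1+A/S)S$, this gives $\Phi'\le(1+K\delta)\Phi$.

Thus $\Phi_{k+1}\le\max\{K,(1+K\delta_k)\Phi_k\}$ in all cases. As $\sum_k\delta_k<\infty$, the sequence $\Phi_k$ is bounded.

In the third case (14) is already known. In the first two, use $P_l\ge S/B_l$ for $l\ne i,j$ to get
$$B_iP_i\le\Phi\prod_{l\ne j}B_l\le K\,\Pi_{s_k-1}.$$
Together with $A\le K\delta B_iP_i$, this proves (14) and Theorem 2.

**Proof of Corollary 2.** Necessity is Theorem 1. For sufficiency, note that $\mathbb E\max_{s\le t}\|g_s\|^p\le tG^p$. By Fatou's lemma, $\max_{s\le t}\|g_s\|\le Kt^{1/p}$ for infinitely many $t$. For these $t$,
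$$\sum_{t/2\le s\le t}\frac{\alpha_s}{\Pi_s}\ge K^{-1}t^{\,1-a-\max\{1,d-1\}/p}\ge K^{-1}.$$
The series diverges, and Theorem 2 applies. ∎

## D Proof of Theorem 3

The first case of Appendix A uses only $b_{t,d}\ge\sqrt{\hat v_{t,d}}$, so it proves necessity.

For sufficiency, suppose that $L>\inf f$ on a sample path, and translate the origin as in Appendix C. Put $\bar B_k=\|B_k\|_\infty$ and $P_k=\|X_k\|^2+S_{s_k}/\bar B_k$. From (13) with $w=X_k$,
$$A_k\le K\delta_k\bar B_kP_k.$$
By (1), every entry of $B_k$ is at least $\epsilon\bar B_k/(1+\epsilon)$. Lemma 2(b) then gives $\|X_{k+1}-X_k\|\le K\delta_k\sqrt{P_k}$, and hence $P_{k+1}\le(1+K\delta_k)P_k$.

So $P_k$ is bounded, $A_k\le K\delta_k\bar B_k$, and $\sum_t\alpha_t/\|b_t\|_\infty<\infty$. When $(1-a)p\ge1$, the Fatou argument above shows that this series diverges almost surely. ∎

## E Auxiliary Lemmas

The first lemma uses a Moreau envelope as a Lyapunov function, following Davis & Drusvyatskiy (2019) and, for AMSGrad, Alacaoglu et al. (2021). Shrinking its parameter toward the final time is related to the last-iterate arguments of Shamir & Zhang (2013) and Zamani & Glineur (2023).

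**Lemma 1.** *On a $2$-problem, almost surely, for all large $s$, all regular $(s,T)$ and all $u\in\mathbb R^d$,*
$$f(x_T)\le f(u)+\frac{2\|x_s-u\|_{b_{s-1}}^2}{S_T-S_s}+C\alpha_s\log s.$$

*Proof.* For a positive vector $\lambda$, let $f_\lambda(x)=\min_u\{f(u)+\frac12\|x-u\|_{1/\lambda}^2\}$. This function is $G$-Lipschitz in $x$ and non-increasing in $\lambda$, and $f-\frac12G^2\|\lambda\|_\infty\le f_\lambda\le f$. If $u$ is the minimizer, then $q=(x-u)/\lambda\in\partial f(u)$, and
$$f_\lambda(x+w)\le f_\lambda(x)+\langle q,w\rangle+\tfrac12\|w\|_{1/\lambda}^2,\qquad f_\lambda(x)\le f_{\lambda'}(x)+\tfrac12\sum_i(\lambda_i'-\lambda_i)q_i^2.\tag{18}$$
The first inequality follows by keeping $u$ fixed. The second follows by inserting $f\ge f(u)+\langle q,\cdot-u\rangle$ into the definition of $f_{\lambda'}$.

Fix integers $2\le s<T\le2s$, and set
$$\tau_t=\frac14\sum_{j=t}^T\alpha_j,\qquad\pi_t=\frac{D_{t-1}}{D_{s-1}}\cdot\frac1{b_{t-1}}.$$
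The vector $\pi_t$ is non-decreasing in $t$, and $\tau_{t+1}\ge(T-t)\alpha_s/8$. For $s\le t<T$, work on the event $\Omega_t=\{D_{t-1}\le2D_{s-1}\}$, which is determined by the first $t-1$ samples. There $1/b_{t-1}\le\pi_t\le2/b_{t-1}$.

Let $u_t,q_t$ be the vectors above for $x=\tilde x_t$ and $\lambda=\lambda_t:=\tau_{t+1}\pi_t$. Define
$$Q_t=\|q_t\|_{1/b_{t-1}}^2,\qquad I_t=\langle q_t,\eta_tg_t\rangle,\qquad J_t=\min\big\{2G\|\eta_tg_t\|,\ \tfrac12\|\eta_tg_t\|_{1/\lambda_t}^2\big\}.$$
By (18) and the Lipschitz property,
$$f_{\tau_{t+1}\pi_t}(\tilde x_{t+1})\le f_{\tau_t\pi_t}(\tilde x_t)+\tfrac14\alpha_tQ_t-I_t+J_t+G\|r_t\|.\tag{19}$$
From $\|q_t\|\le G$, (2) and $\mathbb E_t\|g_t\|^2\le G^2$,
$$Q_t\le C,\qquad|I_t|,\ J_t\le C\alpha_t,\qquad\mathbb E_tI_t^2\le C\alpha_t^2Q_t,\qquad\mathbb E_tJ_t\le\frac{C\alpha_t}{T-t}.$$

We next bound $\mathbb E_tI_t$ from below. Monotonicity of $\partial f$ gives $\langle\bar g_t-q_t,x_t-u_t\rangle\ge0$. By (3), $\langle\bar g_t-q_t,\lambda_tq_t\rangle\ge-C\alpha_s$. Since $\lambda_t$ equals $1/b_{t-1}$ times a scalar that is at least $\tau_{t+1}$,
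$$\langle\bar g_t,q_t/b_{t-1}\rangle\ge Q_t-\frac C{T-t}.$$
Replacing $b_t$ by $b_{t-1}$ in $I_t$ changes it by at most $C\alpha_t\rho_t\|g_t\|\sqrt{Q_t}$. By Cauchy–Schwarz and Young's inequality, the conditional mean of this error is at most $\alpha_t(Q_t/4+C_1\mathbb E_t\rho_t)$ for a constant $C_1$. Hence
$$\mathbb E_tI_t\ge\alpha_t\Big(\tfrac34Q_t-C_1\mathbb E_t\rho_t-\frac C{T-t}\Big).$$

Now let
$$Z_t=\mathbf 1_{\Omega_t}\,\alpha_s^{-1}\Big(\tfrac14\alpha_tQ_t-I_t+J_t-(C_1+1)\alpha_t\rho_t\Big).$$
Then $|Z_t|\le C$, and on $\Omega_t$,
$$\mathbb E_tZ_t\le-\tfrac14(Q_t+\mathbb E_t\rho_t)+\frac C{T-t},\qquad\mathbb E_tZ_t^2\le C\Big(Q_t+\mathbb E_t\rho_t+\frac1{T-t}\Big).$$
Since $e^z\le1+z+z^2$ for $z\le1$, a small constant $c$ satisfies $\mathbb E_te^{cZ_t}\le1+C/(T-t)$. Therefore $\mathbb E\exp(c\sum_{t=s}^{T-1}Z_t)\le(es)^C$. By Markov's inequality, $\sum_tZ_t\le C\log s$ with probability at least $1-s^{-3}$. A union bound over $T$ and Borel–Cantelli make this hold for all large $s$ and all $T\in(s,2s]$.

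If $(s,T)$ is regular, every $\Omega_t$ occurs and $\sum_t\rho_t\le1+\log2$. Because $\pi_t$ is non-decreasing, (19) telescopes. With (3), it gives
$$f_{\tau_T\pi_{T-1}}(\tilde x_T)\le f_{\tau_s\pi_s}(\tilde x_s)+C\alpha_s\log s.$$
The left side is at least $f(x_T)-C\alpha_s$. Since $\pi_s=1/b_{s-1}$ and $\tau_s\ge(S_T-S_s)/4$, the envelope on the right is at most $f(u)+2\|x_s-u\|_{b_{s-1}}^2/(S_T-S_s)+C\alpha_s$. ∎

**Lemma 2.** *On a $2$-problem, almost surely $L=\lim f(x_t)$ exists in $[-\infty,\infty)$. If $L>-\infty$, there is a summable positive sequence $(\delta_k)$ such that, for all large $k$:*

*(a) $f(X_k)\le f(u)+2\|X_k-u\|_{B_k}^2/A_k+\delta_k$ for all $u$;*

*(b) $\|x_t-X_k\|_{B_k}^2\le C(A_k\delta_k+S_{s_k}\delta_k^2)$ for $s_k\le t\le s_{k+1}$.*

*In that case, for all $t\ge2$ and all $i$, we also have:*

*(c) $|x_{t,i}|\le K\log t\,\max_{2\le s\le t}(S_s/b_{s-1,i})^{1/2}$.*

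*Proof.* Let $\varepsilon_k=s_k^{-a/8}$. The growth of $s_k$ makes every positive power of $\varepsilon_k$ summable. Every subinterval of an epoch is regular, so Lemma 1 with $u=x_s$ gives, for large $k$,
$$f(X_{k+1})-\varepsilon_k\le f(x_t)\le f(X_k)+\varepsilon_k\qquad(s_k\le t\le s_{k+1}).$$
Thus $f(X_k)+\sum_{j\ge k}\varepsilon_j$ is eventually non-increasing, and $L$ exists.

Let $\Delta_k=\max_{s_k\le t\le s_{k+1}}(f(X_k)-f(x_t))$. Then $0\le\Delta_k\le f(X_k)-f(X_{k+1})+\varepsilon_k$. If $L>-\infty$, the sequence $\delta_k=\Delta_k+\sqrt{\varepsilon_k}$ is therefore summable. Part (a) follows from Lemma 1 applied to $(s_k,s_{k+1})$.

For (b), write $s=s_k$ and $\sigma_t=\sum_{j=s}^{t-1}\eta_jg_j$. By (3), $\|x_t-x_s+\sigma_t\|\le C\alpha_s$ throughout the epoch. Convexity then gives $\langle\bar g_t,\sigma_t\rangle\le\Delta_k+C\alpha_s$. Consider the martingale
$$\mathcal M_l=\sum_{t=s}^l\alpha_t\langle g_t-\bar g_t,\sigma_t\rangle\,\mathbf 1\{\|\sigma_t\|^2\le s^{1-a/2}\},$$
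stopped at $s_{k+1}-1$. Given the samples before time $s$, Doob's inequality and the moment bound give
$$\mathbb E\max_l\mathcal M_l^2\le CS_s^2s^{-a/2},\qquad\mathbb E\sum_{t=s}^{s_{k+1}-1}\alpha_t^2\|g_t\|^2\le CS_ss^{-a}.$$
The conditional probability that $\max_l|\mathcal M_l|$ or the last sum exceeds $\varepsilon_kS_s$ is thus at most $C\varepsilon_k^2$. By the conditional Borel–Cantelli lemma, neither happens for large $k$.

For $s-1\le t\le s_{k+1}-2$, the weights $\varpi_t=D_{s-1}/D_t$ lie in $[1/2,1]$. Both $\varpi_t$ and $\varpi_tb_t$ are non-increasing. Expanding the square gives, for $s\le t\le s_{k+1}-2$,
$$\varpi_t\|\sigma_{t+1}\|_{b_t}^2\le\varpi_{t-1}\|\sigma_t\|_{b_{t-1}}^2+2\varpi_t\alpha_t\langle g_t,\sigma_t\rangle+C\alpha_t^2\|g_t\|^2.$$
Suppose the indicators in $\mathcal M$ equal one up to a time $l\le s_{k+1}-2$. Sum this inequality, and bound the weighted martingale term by summation by parts. The result is
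$$\|\sigma_{l+1}\|_{B_k}^2\le C(A_k\Delta_k+\varepsilon_kS_s).$$
The right side is $o(s^{1-a})$, so for large $k$ the next indicator also equals one. By induction, the bound holds up to $\sigma_{s_{k+1}-1}$.

Passing from $-\sigma_t$ to $x_t-x_s$, and including the last step of the epoch, adds a vector of Euclidean norm at most $C\alpha_s$. Its squared $B_k$-norm is at most $C\alpha_s^2s\le C\varepsilon_kS_s$. This proves (b).

Part (c) follows by summing the square roots of (b) over the at most $K\log t$ epochs that begin by time $t$. ∎

**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and let $M\in\mathbb R$. There is $R<\infty$ with the following property. If $f(x)\le M$, $\|x\|\ge R$ and $|x_j|\ge\|x\|_\infty/2$, then some $w$ satisfies*
$$f(x-w)\le f(0),\qquad w_j=0,\qquad|w_i|\le|x_i|\quad\text{for all }i.$$

*Proof.* Otherwise there are counterexamples $x^{(l)}$ with a common index $j$, with $\|x^{(l)}\|\to\infty$, and with $x^{(l)}/\|x^{(l)}\|\to r$. Then $r_j\ne0$. For fixed $\lambda\ge0$ and large $l$, convexity gives
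$$f\Big(\frac{\lambda x^{(l)}}{\|x^{(l)}\|}\Big)\le f(0)+\frac{\lambda\,(M-f(0))}{\|x^{(l)}\|}.$$
Hence $f(\lambda r)\le f(0)$ for all $\lambda\ge0$.

Put $\lambda_l=x_j^{(l)}/r_j=(1+o(1))\|x^{(l)}\|$ and $w=x^{(l)}-\lambda_lr$. For large $l$ we have $w_j=0$ and $f(x^{(l)}-w)\le f(0)$. If $r_i=0$, then $w_i=x_i^{(l)}$. If $r_i\ne0$, then $w_i=o(|x_i^{(l)}|)$. So $x^{(l)}$ is not a counterexample for large $l$, a contradiction. ∎
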